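# Backward estimation of stochastic processes when dropout depends on the unobserved future

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward processes describe recurrent events and markers by counting time back from a failure event. Existing estimators treat censoring as noninformative, although patients often leave a study because of the decline being measured. This paper lets the probability of observing a failure be an arbitrary positive function of the residual lifetime and of all increments of the process between recruitment and failure, provided that it does not otherwise depend on the entry time or the earlier history. For counting processes and diffusions, we prove that a prevalent cohort with independent, continuously distributed entry times identifies the joint law of the failure time and the backward process on the observation window. The result needs a finite rank condition on the hazard and the backward drift, but no completeness assumption or parametric model.

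For recurrent events, a conditional likelihood eliminates the dropout mechanism. Suppose that the hazard is analytic, and that the intensity is bounded and equals a baseline with $\sigma$ derivatives times an analytic function of the failure time and event history. Under uniform rank and positivity conditions, the minimax rate for the joint law and the backward rate function is $n^{-\sigma/(2\sigma+3)+o(1)}$. It is $n^{-1/2+o(1)}$ when the baseline is also analytic.

## 1. Introduction

Medical follow-up studies often record hospitalizations, costs or laboratory markers along with survival, and much of the interest lies in how these processes behave shortly before failure. Chan and Wang (2010) proposed to count time backward from the failure event. Extending the method of Huang and Louis (1998), they estimated the mean of the resulting backward process from left truncated and right censored data. Regression and likelihood methods on the backward time scale followed; see Chan and Wang (2017), Dempsey and McCullagh (2018) and Kong et al. (2018), among others.

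These methods treat censoring as noninformative, at least given observed quantities. Yet the decline that makes the last months of life worth studying also drives patients out of a study. A patient may stop attending because death is near, or be transferred after a hospitalization that is never reported. The patients whose failures are seen are then selected on the very process that is being estimated.

Without further assumptions, even the survival distribution is not identified under such dropout [Tsiatis (1975)]. Conventional remedies assume that dropout is explained by the observed past [Robins and Rotnitzky (1992)], specify a parametric selection model or a copula [Diggle and Kenward (1994), Zheng and Klein (1995), Czado and Van Keilegom (2023)], or use proxies for its unmeasured causes [Ying (2024)].

The closest approach leaves the selection mechanism unspecified and uses a shadow variable, which is related to the outcome but has no direct effect on missingness. See Tang, Little and Raghunathan (2003), d'Haultfœuille (2010) and, for recent longitudinal versions in discrete time, Díaz (2026) and Wang, Liu and Luo (2026). Nonparametric identification of the full law then rests on completeness: the shadow variable must be informative about every function of the missing outcome. For a scalar shadow variable and a whole trajectory, this fails in the simplest Poisson model.

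In this paper we show that the entry time of a prevalent cohort identifies the law of the whole trajectory nonetheless. Subjects who fail at the same time but enter at different times reveal nested pieces of the same backward process. The ratio of two dropout mechanisms that fit the data must therefore be, up to a deterministic factor, a martingale in backward time under a whole family of laws. Martingale representation reduces this requirement to $d+2$ linear unknowns at each instant, where $d$ is the dimension of the process. A finite rank condition then takes the place of completeness. We know of no earlier nonparametric identification result of this kind for dropout that depends on the entire future of a process in continuous time.

For recurrent events we also construct an estimator and determine the minimax exponent of convergence. The estimator needs neither a model for the dropout mechanism nor any smoothness of it.

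Several earlier ideas enter the argument. Later entrants act somewhat like the refreshment samples of Hirano et al. (2001), who restrict selection to an additive form. An unknown recording probability appears as a regression slope, as in the growth balance method of Brass (1975) for incomplete death registration. The estimator combines the conditioning argument of Tang, Little and Raghunathan (2003) with the sampled controls of Thomas (1977).

Section 2 describes the dropout model. Section 3 treats identifiability, the proposed estimator and optimal rates. Section 4 gives two extensions, Section 5 checks the rank condition in two examples, and Section 6 contains concluding remarks. The main proofs are in the Appendix.

## 2. Backward processes and dropout

Let $T>0$ be the time from an initial event to failure, with $S(t)=P(T>t)$. For a forward process $Y$ with values in $\mathbb R^d$, the backward process is $V(u)=Y(T)-Y(T-u)$. We take $V$ to be right continuous with left limits and $V(0)=0$. As in Chan and Wang (2010), $t$ denotes forward time and $u$ backward time.

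A subject is recruited at time $W$ after the initial event, and is sampled only if $T>W$. In the population, $W$ is independent of $(T,V)$. Write $U=T-W$ for the residual lifetime. The increments of $Y$ between recruitment and failure are described by the path $V_{[0,U]}$.

Follow-up is planned for $L<\infty$ time units. We call a failure *recorded*, and set $\Delta=1$, if $U<L$ and the subject is still under observation at failure. Otherwise $\Delta=0$. Throughout the paper we assume that

$$
P(\Delta=1\mid W,T,V)=g(U,V_{[0,U]})\,I(U<L),\qquad 0<g\le 1, \tag{2.1}
$$

where the *recording probability* $g$ is an unknown measurable function.

Model (2.1) covers independent residual censoring and dropout driven by the increments observed since recruitment. It also covers dropout driven by the time left to live, by events that occur after the subject has left, or by any combination of these. Its content is an exclusion restriction: given everything that happens after recruitment, the entry time and the earlier history have no further effect on recording.

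A simple case shows both the bias and the source of information. Given $T=t$, let $V$ be a Poisson process with rate $\rho(t)$. Suppose that each event after recruitment causes dropout with probability $1-\theta$, so that $g(u,v)=g_0(u)\theta^{v(u)}$. Among recorded failures the event rate is $\theta\rho(t)$. Weights that depend only on survival data, such as those of Chan and Wang (2010), do not remove the factor $\theta$.

The missing part of the rate leaves a trace, however. Given $W=w$, the density of a recorded failure at $U=u$ is

$$
\frac{f(w+u)}{S(w)}\,g_0(u)\exp\{-(1-\theta)\rho(w+u)u\},
$$

where $f$ is the density of $T$. If $\rho$ is constant, the last factor cannot be told apart from $g_0$. If $\rho$ varies, the factor changes with the entry time, whereas $g_0$ does not.

Completeness fails in this example. Given $U$ and the number of events after recruitment, the times of those events are independent of $W$, although (2.1) allows dropout to depend on them.

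## 3. Proposed estimation

### 3.1. Data structure

We use only the minimal data

$$
\{W_i,\ \Delta_i,\ \Delta_iU_i,\ \Delta_iV_{i,[0,U_i]}\},\qquad i=1,\dots,n,
$$

from independent subjects. Dropout times are not needed, so the results also apply when deaths are missed without anyone noticing.

Let $H$ be the distribution of $W$ among sampled subjects, supported on a bounded interval $[0,b]$. It may have an atom at zero for incident cases. Let $\mathcal F_u$ be generated by $V_{[0,u]}$, and let $P_t$ be the law of $V$ on $[0,t\wedge L)$ given $T=t$. Given $W=w$, the recorded failures have subdistribution

$$
\frac{f(w+u)}{S(w)}\,g(u,v)\,P_{w+u}(dv)\,du,\qquad 0<u<L, \tag{3.1}
$$

with $P_{w+u}$ restricted to $\mathcal F_u$.

### 3.2. Identifiability

We make the following assumptions, in which $t,t'\in(0,b+L)$.

**(A1)** $T$ has a positive density $f$ on $(0,b+L)$, with hazard $\lambda=f/S$. The absolutely continuous part of $H$ has a positive density on $(0,b)$.

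**(A2)** $P_t$ and $P_{t'}$ are equivalent on $\mathcal F_u$ for $u<t\wedge t'\wedge L$.

**(A3)** There is a jointly measurable drift $\rho(t,u,v)\in\mathbb R^d$, predictable in $(u,v)$, such that

$$
M^t(u)=V(u)-\int_0^u\rho(t,s,V)\,ds
$$

is a $P_t$-local martingale. In the usual augmentation of $(\mathcal F_u)$, every $P_t$-local martingale is a constant plus a stochastic integral with respect to $M^t$.

Assumptions (A2) and (A3) hold for nonexplosive counting processes with $d$ event types, no simultaneous events, and positive intensities that are locally integrable along every finite history. They also hold for processes whose laws are locally equivalent to that of a fixed Brownian motion. These are the standard representation theorems; see Jacod and Shiryaev (2003), Sections III.4 and III.5. No Markov property is required.

For fixed $(u,v)$, let $\mathcal S(u,v)$ be the linear span of

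$$
1,\quad \rho_1(w+u,u,v),\quad\dots,\quad\rho_d(w+u,u,v),
$$

regarded as functions of $w\in(0,b)$ up to null sets. Null sets of $(u,v)$ refer to $du\times P_L$. The rank condition has two parts.

**(R1)** $\mathcal S(u,v)$ has dimension $d+1$ for almost every $(u,v)$.

**(R2)** $\lambda\notin\mathcal S(u,v)$ on a set of $(u,v)$ that is not null.

For $d=1$, (R1) says that the backward drift varies with the failure time. Condition (R2) says that the hazard at entry is not always an affine function of that drift.

**Theorem 3.1.** *Assume (2.1), (A1)–(A3), (R1) and (R2). Suppose that another law $\tilde P$ of $(T,V)$ and another positive recording probability $\tilde g$ give the same distribution of the minimal data. Then $\tilde S=S$ on $[0,b+L)$, $\tilde P_t=P_t$ for almost every $t<b+L$, and $\tilde g=g$ almost everywhere.*

The competing law $\tilde P$ need not satisfy (A1)–(A3) or the rank condition. In particular, the backward mean $E(V(u)\mid\tau_0\le T<\tau_1)$, when it exists, is identified for $u\le\tau_0<L$ and $\tau_0<\tau_1\le b+L$. So are the corresponding distribution and percentile functions.

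Neither part of the rank condition can be omitted.

**Proposition 3.2.** *Assume (2.1), (A1)–(A3), $\sup g<1$ and $S(b+L)>0$. The law in Theorem 3.1 is not identified from the minimal data in either of the following cases:*

1. *(R1) fails, $V$ has bounded jumps, and the predictable covariation of each $M^t$ has a positive definite density;*
2. *$\lambda$ is constant on $(0,b+L)$, so that (R2) fails.*

If the backward process is independent of the failure time, then (R1) fails. Thus the dependence between process and failure time, usually regarded as a complication, is what makes the correction possible.

### 3.3. Proposed estimator

For the rest of this section, $V$ counts recurrent events of $d\ge1$ types. A history $\nu=\{(s_1,j_1),\dots,(s_m,j_m)\}$ lists backward times $s_1<\dots<s_m$ and their types. Write $|\nu|=m$ and $s(\nu)=s_m$, with $s(\emptyset)=0$. Let $\nu_{s-}$ consist of the events before $s$. The measure $d\nu$ sums over $m$ and the types, and integrates over the ordered times. Within $(0,L)$, the histories with $m$ events have total measure $(dL)^m/m!$.

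The density in (3.1) is $g(u,\nu)\exp\ell_P(w,u,\nu)$, where, for $s(\nu)\le u\le L$,

$$
\ell_P(w,u,\nu)=\log\frac{f(w+u)}{S(w)}+\sum_{l=1}^{m}\log\rho_{j_l}(w+u,s_l,\nu_{s_l-})-\sum_{j=1}^d\int_0^u\rho_j(w+u,s,\nu_{s-})\,ds.
$$

For smooth models, three identities follow directly:

$$
\begin{aligned}
\ell_P(w,0,\emptyset)&=\log\lambda(w),\\
\ell_P(w,u,\nu\cup\{(u,j)\})-\ell_P(w,u,\nu)&=\log\rho_j(w+u,u,\nu),\\
(\partial_w-\partial_u)\ell_P(w,u,\nu)&=\lambda(w)+\sum_j\rho_j(w+u,u,\nu).
\end{aligned} \tag{3.2}
$$

The data determine $\ell_P$ up to a term that is free of $w$. The first two identities therefore give $\lambda$ and each $\rho_j$ up to factors free of $w$. The third gives their sum up to an additive term free of $w$. A linear regression across entry times recovers the unknown factors.

To remove $g$ from the likelihood, let $N=\lfloor n/2\rfloor$ and give subject $i\le N$ the control entry time $W_i^*=W_{N+i}$. For a recorded failure with history $\nu$, put

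$$
\psi_P=\ell_P(W,U,\nu)-\ell_P(W^*,U,\nu),\qquad \pi_P=\frac{e^{\psi_P}}{1+e^{\psi_P}}.
$$

On $\{\Delta=1\}$, the density of $(W,W^*,U,\nu)$ with respect to $H(dw)H(dw^*)\,du\,d\nu$ is $g(u,\nu)\exp\ell_P(w,u,\nu)$. Hence, given $(U,\nu)$ and the unordered pair of entry times, $\pi_P$ is the probability of the observed assignment. The conditional log likelihood

$$
\sum_{i=1}^N\Delta_i\log\pi_{P,i} \tag{3.3}
$$

involves neither $g$ nor $H$.

Let $\mathcal P$ be a class of laws, and let $\bar\rho$ be the supremum of their intensities. Define the pseudometric $\varrho$ by

$$
\varrho^2(P,\tilde P)=\int\!\!\int_{s(\nu)}^L\bar\rho^{\,|\nu|}\Big\{\operatorname*{osc}_{w\in[0,b]}(\ell_{\tilde P}-\ell_P)(w,u,\nu)\Big\}^2du\,d\nu,
$$

where osc is the supremum minus the infimum. The proposed estimator $\hat P$ maximizes (3.3) over a smallest $\varepsilon$-net $\mathcal N_\varepsilon\subset\mathcal P$ for $\varrho$.

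We use the following conditions, for an integer $\sigma\ge1$ and a constant $\kappa$.

**(C1)** On $0\le t\le b+L$ and $s(\nu)\le u\le L$, the functions $\lambda$ and $\rho_j$ lie in $[e^{-\kappa},e^\kappa]$. The derivatives of $\lambda$ up to order $\sigma+1$ are continuous and bounded by $e^\kappa$. So are the derivatives $\partial_t^i\partial_u^l\rho_j$ with $i+l\le\sigma+1$ and $l\le\sigma$, for each fixed $\nu$.

**(C2)** For every $(u,\nu)$ and for $w$ uniform on $(0,b)$, the covariance matrix of $\lambda(w),\rho_1(w+u,u,\nu),\dots,\rho_d(w+u,u,\nu)$ has smallest eigenvalue at least $e^{-\kappa(|\nu|+1)}$.

**(C3)** $H(dw)\ge e^{-\kappa}dw$ on $(0,b)$, and $g(u,\nu)\ge e^{-\kappa(|\nu|+1)}$.

Values of $\rho_j$ with $u>t$ are only a smooth extension and do not enter the likelihood. Condition (C3) allows every event to carry a further risk of dropout.

Fix $0<\tau_0<\min(b,L)$. Let $Q$ be the law of $(T,V_{[0,\tau_0]})$ given $\tau_0\le T<b$. Let $\mu(u)=E_QV(u)$ be the backward mean and $r=d\mu/du$ the backward rate function. With $d_H$ denoting Hellinger distance, we use the loss

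$$
\mathcal L(P,\tilde P)=\sup_{t\le b}|S(t)-\tilde S(t)|+d_H(Q,\tilde Q)+\|r-\tilde r\|_{L^1(0,\tau_0)}.
$$

The last term also bounds $\sup_{u\le\tau_0}|\mu(u)-\tilde\mu(u)|$.

**Theorem 3.3.** *Suppose that every law in $\mathcal P$ satisfies (C1) and (C2), and that $\mathcal N_\varepsilon$ is finite. For every $0<\gamma<\sigma/(\sigma+1)$, every $P\in\mathcal P$ and all $(H,g)$ satisfying (C3),*

$$
E\,\mathcal L(P,\hat P)\le C\Big(\varepsilon^2+\frac{\log|\mathcal N_\varepsilon|}{n}\Big)^{\gamma/2}.
$$

*The constant depends only on $\gamma,\sigma,\kappa,d,b,L$ and $\tau_0$.*

Suppose, for example, that the intensities are also uniformly Lipschitz in the event times. The Arzelà–Ascoli theorem applies for each number of events, and long histories contribute uniformly little to $\varrho$. Thus $\mathcal P$ is totally bounded, and letting $\varepsilon\to0$ slowly gives a uniformly consistent estimator with no further structure.

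### 3.4. Optimal rates of convergence

We next consider a nonparametric version of the proportional intensity model,

$$
\lambda(t)=e^{\alpha(t)},\qquad \rho_j(t,u,\nu)=a_j(u)\exp\xi_j(t,u,\nu). \tag{3.4}
$$

The baseline $a_j$ describes the terminal pattern, and $\xi_j$ describes how it is modified by the failure time and the event history.

Fix a bounded complex neighborhood $\mathcal O$ of $[0,b+L]$. Let $\mathcal A_\sigma$ consist of the laws (3.4) that satisfy (C2) and the following conditions:

- $\log a_j$ and its first $\sigma$ derivatives are continuous and bounded by $\kappa$.
- $\alpha$ extends to a holomorphic function bounded by $\kappa$ on $\mathcal O$.
- For each sequence of $m$ event types, $\xi_j$ extends to a holomorphic function of $(t,u,s_1,\dots,s_m)$ bounded by $\kappa$ on $\mathcal O^{m+2}$.

No relation is imposed between the functions for different numbers or sequences of event types. Let $\mathcal A_\infty$ be the class with $a_j\equiv1$, in which an analytic baseline is absorbed into $\xi_j$. Put $e_\sigma=\sigma/(2\sigma+3)$ and $e_\infty=1/2$.

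**Theorem 3.4.** *Let $\sigma\in\{1,2,\dots,\infty\}$, and let $\kappa$ be sufficiently large. Compute $\hat P$ with $\mathcal P=\mathcal A_\sigma$ and $\varepsilon=n^{-(\sigma+1)/(2\sigma+3)}$, read as $n^{-1/2}$ when $\sigma=\infty$. For every $\zeta>0$ there are constants $c,C>0$ such that*

$$
c\,n^{-e_\sigma}\le\inf_{\hat r}\sup E\|\hat r-r\|_{L^1(0,\tau_0)}\le\sup E\,\mathcal L(P,\hat P)\le C\,n^{-e_\sigma+\zeta}.
$$

*The suprema run over $P\in\mathcal A_\sigma$ and all entry distributions and dropout mechanisms satisfying (2.1) and (C3). The infimum includes estimators that use dropout times and the partial histories of dropouts. The same lower bound holds for estimating $Q$ in Hellinger distance.*

*For finite $\sigma$, the minimax risk for $\mu$ in supremum norm is at least $c\,n^{-(\sigma+1)/(2\sigma+3)}$.*

The usual exponent for a function with $\sigma$ derivatives is $\sigma/(2\sigma+1)$. The exponent $\sigma/(2\sigma+3)$ is the one for recovering such a function from noisy values of its integral. Over these classes, therefore, an unknown dropout mechanism on a space of paths costs one differentiation. For finite $\sigma$, it also rules out the $n^{-1/2}$ rate that the backward mean enjoys under independent censoring.

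## 4. Extensions of estimation

### 4.1. Costs and terminal marks

Let $V^*$ be a further backward process, such as the cost attached to the events in $V$, observed together with $V$. Suppose that (2.1) still holds when $V^*$ is added to the conditioning. Since Theorem 3.1 identifies $g$, weighting recorded failures by $1/g$ identifies the law of $(T,V,V^*)$ on the same region. No assumption on the law of $V^*$ is needed. Dependence of dropout on finitely many cost categories can be included by treating them as event types.

Recording may also depend on a mark $J\in\{1,\dots,q\}$ observed at recorded failures, such as the cause of death. Include $J$ in $\mathcal F_0$, and replace the constant in (A3) by a function of $J$. Let $\lambda_1,\dots,\lambda_q$ be the mark-specific hazards. Replace (R2) by their linear independence modulo $\mathcal S(u,v)$ on a set that is not null.

Theorem 3.1 then remains true. In its proof, the constant $A$ becomes a function $A_J$ of the mark, and $\tilde\lambda-\lambda=\sum_j(A_j-1)\lambda_j$ on $(0,b)$. The modified rank condition gives $A_j=1$ for all $j$, and the other steps are unchanged.

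### 4.2. Parametric models for the process

When the hazard and intensities have a parametric form, (3.3) can be maximized directly. The dropout mechanism remains unspecified.

**Corollary 4.1.** *Let $P_\theta$, with $\theta$ in a compact convex subset of $\mathbb R^p$, satisfy (C1) with $\sigma=2$ and (C2), and assume (C3). Suppose that $\log\lambda_\theta$ and $\log\rho_{\theta,j}$ have uniformly bounded, continuous first and second derivatives in $\theta$. Let the true value $\theta_0$ be interior, with $\mathcal L(P_{\theta_0},P_\theta)\ge c|\theta-\theta_0|$ for some $c>0$. Then the maximizer $\hat\theta$ of (3.3) satisfies*

$$
\sqrt N(\hat\theta-\theta_0)\ \xrightarrow{d}\ \mathrm N(0,\mathcal I^{-1}),\qquad \mathcal I=E\{\Delta\,\pi(1-\pi)\dot\psi\dot\psi^{\mathsf T}\},
$$

*where $\pi$ and $\dot\psi=\partial_\theta\psi$ are evaluated at $\theta_0$. In particular, $\mathcal I$ is nonsingular.*

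The condition on $\mathcal L$ concerns the parametrization of the complete life history and does not involve dropout.

## 5. Examples

### 5.1. Recurrent hospitalizations

In the simulation model of Chan and Wang (2010), $T$ is gamma with shape 3 and rate 1. Given $T=t$, hospitalizations are Poisson with rate $4Z$, where $Z$ is gamma with shape 3 and rate $t$. After $m$ events in backward time $u$, the intensity is $4(3+m)/(t+4u)$. The functions in the rank condition are therefore

$$
1,\qquad \frac{4(3+m)}{w+5u},\qquad \lambda(w)=\frac{w^2}{w^2+2w+2}.
$$

They are linearly independent, because the last two have different poles. Theorem 3.1 thus identifies this law under any dropout mechanism (2.1), without knowledge of its parametric form. The intensities here are unbounded, so the rates of Section 3 are not claimed for this example.

### 5.2. A continuous marker

Let $V(u)=Zu+B(u)$, where $B$ is a standard Brownian motion independent of $(T,Z)$. Given $T=t$, let the slope $Z$ be normal with mean $\vartheta(t)$ and variance $s^2$. Each $P_t$ is locally equivalent to Wiener measure, with drift

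$$
\rho(t,u,v)=\frac{\vartheta(t)+s^2v(u)}{1+s^2u}.
$$

The rank condition holds if $1$, $\lambda(w)$ and $\vartheta(w+u)$ are linearly independent for almost every $u$. One instance is a nonconstant Gompertz hazard with $\vartheta(t)=-1/t$, under which shorter survivors decline faster. The recording probability may then be any functional of the increments after recruitment with values in $(0,1]$.

## 6. Concluding remarks

Chan and Wang (2010) observed that prevalent cases enlarge the region on which a backward process can be estimated. The present results show that variation in their entry times can also correct for dropout that depends on the whole future of the process.

The exclusion restriction in (2.1) is a substantive assumption. It generally fails if dropout depends on disease duration, or on a frailty that remains associated with entry time given the subsequent life history. It also does not cover dependence on the absolute level of a continuous marker. It does have observable implications, since the regression described after (3.2) must fit exactly.

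Several questions remain open. For diffusions we have proved identification but no rate. For finite $\sigma$, the exponent is exact for the joint law and the rate function, but for the backward mean we have only placed it between $\sigma/(2\sigma+3)$ and $(\sigma+1)/(2\sigma+3)$. Finally, maximization over a net is a theoretical construction, and its finite sample behavior has not been studied.

## Appendix: Proofs

### A.1. Proof of Theorem 3.1

Put $k=g/\tilde g$ and $I_t=((t-b)_+,\,t\wedge L)$. The interval $I_t$ consists of the residual lifetimes at which a failure at time $t$ can be recorded.

*Step 1: a common likelihood ratio.* The two versions of (3.1) agree for almost every $w\in(0,b)$. Since $\tilde g>0$, it follows that $T$ has a positive density $\tilde f$ on $(0,b+L)$ under $\tilde P$.

Disintegrate (3.1) in $u$ and change variables from $(w,u)$ to $(t,u)$. This gives a set $\mathcal T\subset(0,b+L)$ of full measure with the following property. For $t\in\mathcal T$ and almost every $u\in I_t$, the laws $\tilde P_t$ and $P_t$ are equivalent on $\mathcal F_u$, and

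$$
\frac{\tilde f(t)}{f(t)}\,\frac{S(t-u)}{\tilde S(t-u)}\,\frac{d\tilde P_t}{dP_t}\Big|_{\mathcal F_u}=k(u,V)\quad\text{a.s.} \tag{A.1}
$$

The laws are consequently equivalent on $\mathcal F_{u+}$ for every $u<t\wedge L$. Let $Z^t$ be their right continuous density process. It is a martingale that is strictly positive together with its left limits, and $Z^t(0)=1$ by (A3). Outside a countable set of $u$, we have $Z^t(u)=Z^t(u-)$ almost surely, so $Z^t(u)$ is also the density on $\mathcal F_u$. Define

$$
K^t(u)=\frac{\tilde f(t)}{f(t)}\,\frac{S(t-u)}{\tilde S(t-u)}\,Z^t(u).
$$

The right side of (A.1) does not involve $t$. By (A2) and right continuity, for all $t,t'\in\mathcal T$,

$$
K^t=K^{t'}\quad\text{on }I_t\cap I_{t'}\quad\text{a.s.} \tag{A.2}
$$

*Step 2: the hazard.* For $t,t'<b$, let $u\downarrow0$ in (A.2). Since $K^t(0)=\tilde\lambda(t)/\lambda(t)$, there is a constant $A>0$ with $\tilde\lambda=A\lambda$ almost everywhere on $(0,b)$. Hence $\tilde S=S^A$ there.

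*Step 3: the drift.* By (A3), $dZ^t=Z^t_-\,\beta^t\cdot dM^t$ for a predictable $\beta^t$. Therefore, on $I_t$,

$$
\frac{dK^t(u)}{K^t(u-)}=\beta^t(u)\cdot dM^t(u)-(A-1)\lambda(t-u)\,du. \tag{A.3}
$$

Fix $t'\in\mathcal T$, and put

$$
\Phi(t,u,v)=\beta^{t'}(u,v)\cdot\rho(t,u,v)+(A-1)\lambda(t-u).
$$

For $t\in\mathcal T$ and $R>0$, let $\chi_R$ be the indicator of $\{|\beta^t|+|\beta^{t'}|\le R\}$. We have $dM^{t'}=dM^t+\{\rho(t,u,V)-\rho(t',u,V)\}\,du$. Stochastic integrals are unchanged by an equivalent change of measure, so (A.2) and (A.3) give

$$
\chi_R(\beta^t-\beta^{t'})\cdot dM^t=\chi_R\{\Phi(t,u,V)-\Phi(t',u,V)\}\,du
$$

on compact subintervals of $I_t\cap I_{t'}$.

The left side defines a $P_t$-local martingale, and the right side a continuous process of finite variation. Both must vanish. Letting $R\to\infty$ shows that $\Phi(t,u,v)=\Phi(t',u,v)$ for almost every $(u,v)$ with $u\in I_t\cap I_{t'}$.

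The function $\Phi$ is jointly measurable. By Fubini's theorem, for almost every $(u,v)$ with $u\in I_{t'}$,

$$
w\longmapsto(A-1)\lambda(w)+\beta^{t'}(u,v)\cdot\rho(w+u,u,v)\quad\text{is a.e. constant on }(0,b). \tag{A.4}
$$

*Step 4: the rank condition.* Countably many intervals $I_{t'}$, with $t'\in\mathcal T$, cover $(0,L)$. If $A\ne1$, then (A.4) puts $\lambda$ in $\mathcal S(u,v)$ almost everywhere, contrary to (R2). Thus $A=1$. Condition (R1) and (A.4) now give $\beta^{t'}=0$ almost everywhere on $I_{t'}$, for each $t'\in\mathcal T$.

By (A.3), $K^t$ is constant in $u$ on $I_t$, and it equals one when $t<b$. Every $t\in\mathcal T$ can be joined to a point of $\mathcal T\cap(0,b)$ by a finite chain in $\mathcal T$ whose consecutive intervals overlap. Hence (A.2) gives $K^t=1$ on $I_t$ for every $t\in\mathcal T$.

It follows that $Z^t=f(t)/\tilde f(t)$ on $I_t$. Taking expectations gives $\tilde f(t)=f(t)$, and then $\tilde P_t=P_t$. Finally, (A.1) gives $k=1$ almost everywhere. ∎

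### A.2. Proof of Proposition 3.2

*Case 1.* For fixed $(u,v)$, let $x(w)=(1,\rho(w+u,u,v))\in\mathbb R^{d+1}$ and

$$
\Gamma(u,v)=\int_0^b\frac{x(w)x(w)^{\mathsf T}}{|x(w)|^2}\,dw.
$$

The orthogonal projection onto the kernel of $\Gamma$ is predictable. Since (R1) fails, applying it to a suitable coordinate vector gives a predictable pair $(\eta,\beta)$ of norm at most one such that

$$
\eta(u,v)+\beta(u,v)\cdot\rho(w+u,u,v)=0\quad\text{for a.e. }w, \tag{A.5}
$$

and $\beta\ne0$ on a set that is not null.

For small $\epsilon>0$, let $k$ solve $dk=\epsilon k_-(\beta\cdot dV+\eta\,du)$ with $k(0)=1$, stopped when it first leaves $(1-\epsilon,1+\epsilon)$. By (A2), the same process serves under every $P_t$. Bounded jumps give $|k-1|\le C\epsilon$. By (A.5) and Fubini's theorem, $k$ is a bounded $P_t$-martingale on $I_t$ for almost every $t$.

On $\{T<b+L\}$, define $d\tilde P=k((T\wedge L)-)\,dP$. Rescale $P$ on $\{T\ge b+L\}$ to obtain total mass one, which is possible for small $\epsilon$. For $t<b$ the martingale has mean one, so $\tilde S=S$ on $[0,b]$.

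Set $\tilde g=g/k_-$, which is at most one for small $\epsilon$. For almost every $t$ and $u\in I_t$, the measure $\tilde f(t)\tilde P_t$ has density $k(u-)$ with respect to $f(t)P_t$ on $\mathcal F_u$. Thus (3.1) is unchanged.

If the two laws agreed on the region of Theorem 3.1, then $k$ would be identically one. The martingale $\int\beta\cdot dM^L$ would then vanish, contrary to the positive definiteness of the covariation.

*Case 2.* Let $\lambda\equiv\lambda_0$. Take $T$ exponential with rate $A\lambda_0$, keep the laws $P_t$, and set $\tilde g(u,v)=A^{-1}e^{(A-1)\lambda_0u}g(u,v)$. For $A$ near one we have $\tilde g\le1$, and (3.1) is unchanged. ∎

### A.3. Proof of Theorem 3.3

Constants $C$ may change from line to line, but never depend on the number of events $m$. Write $\pi=\pi_P$ and $\tilde\pi=\pi_{\tilde P}$. Define $h=h(P,\tilde P)\in[0,1]$ by

$$
h^2=\tfrac12E\Big[\Delta\Big\{(\sqrt\pi-\sqrt{\tilde\pi})^2+(\sqrt{1-\pi}-\sqrt{1-\tilde\pi})^2\Big\}\Big],
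$$

where the expectation is under $(P,H,g)$. The main step is a quantitative form of identifiability.

**Lemma A.1.** *If $P$ and $\tilde P$ satisfy (C1) and (C2), and (C3) holds, then $\mathcal L(P,\tilde P)\le Ch^\gamma$ for every $0<\gamma<\sigma/(\sigma+1)$.*

*Proof.* For a function $F$ of $w$ and other variables, write $\bar F=b^{-1}\int_0^bF\,dw$ and $F^\circ=F-\bar F$. Let $D=\ell_{\tilde P}-\ell_P$ and $\eta=h^{\sigma/(\sigma+1)}$.

*Step 1: the log likelihood ratio.* On histories with $m$ events, both $|\ell_P|$ and $|\ell_{\tilde P}|$ are at most $C(m+1)$. Hence

$$
|\sqrt\pi-\sqrt{\tilde\pi}|\ge e^{-C(m+1)}|D(W,U,\nu)-D(W^*,U,\nu)|.
$$

By (C3), the law of $(W,W^*,U,\nu)$ on $\{\Delta=1,|\nu|=m\}$ dominates $e^{-C(m+1)}dw\,dw^*du\,d\nu$. Also, $\iint\{D(w)-D(w^*)\}^2dw\,dw^*=2b\int(D^\circ)^2dw$. Therefore

$$
\int_{|\nu|=m}\int_{s(\nu)}^L\int_0^b(D^\circ)^2\,dw\,du\,d\nu\le e^{C(m+1)}h^2. \tag{A.6}
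$$

*Step 2: derivatives and boundary values.* On intervals whose lengths are bounded above and below, the Sobolev embedding and interpolation inequalities [Adams and Fournier (2003), Chapters 4 and 5] give

$$
\|\phi\|_\infty+\|\phi'\|_2\le C\{\delta^{-1}\|\phi\|_2+\delta^\sigma\|\phi^{(\sigma+1)}\|_2\},\qquad 0<\delta\le1. \tag{A.7}
$$

By (C1), the derivatives $\partial_w^{\sigma+1}D^\circ$ and $\partial_u^{\sigma+1}D^\circ$ are bounded by $C(m+1)$. Only $\sigma$ derivatives of the intensity in backward time are needed, because $u$ enters that argument only as a limit of integration.

For histories with $s(\nu)<\tau_0$, apply (A.7) to $D^\circ$ in $w$ on $[0,b]$ and in $u$ on $[s(\nu),L]$. The second interval has length at least $L-\tau_0$. Take $\delta=h^{1/(\sigma+1)}$, or let $\delta\downarrow0$ if $h=0$. Squaring, integrating and using (A.6), we obtain

$$
\int_{|\nu|=m,\ s(\nu)<\tau_0}\int_0^b\Big[D^\circ(w,s(\nu),\nu)^2+\int_{s(\nu)}^L\{(\partial_wD^\circ)^2+(\partial_uD^\circ)^2\}\,du\Big]dw\,d\nu\le e^{C(m+1)}\eta^2. \tag{A.8}
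$$

*Step 3: the regression.* Define

$$
\|F\|_m^2=\int_{|\nu|=m,\ s(\nu)<\tau_0}\int_{s(\nu)}^{\tau_0}\int_0^bF^2\,dw\,du\,d\nu.
$$

In this step, hazards are evaluated at $w$ and intensities at $(w+u,u,\nu)$. Put

$$
F_0=\log\frac{\tilde\lambda}{\lambda},\qquad F_j=\log\frac{\tilde\rho_j}{\rho_j},\qquad G=\tilde\lambda-\lambda+\sum_{j=1}^d(\tilde\rho_j-\rho_j).
$$

By (3.2),

$$
\begin{aligned}
F_0^\circ&=D^\circ(w,0,\emptyset),\\
F_j^\circ&=D^\circ(w,u,\nu\cup\{(u,j)\})-D^\circ(w,u,\nu),\\
G^\circ&=(\partial_wD^\circ)^\circ-\partial_uD^\circ.
\end{aligned}
$$

Using (A.6), and (A.8) with $0$, $m$ and $m+1$ events, we get

$$
\|G^\circ\|_m+\sum_{j=0}^d\|F_j^\circ\|_m\le e^{C(m+1)}\eta.
$$

Let $A=\exp\bar F_0$ and $\beta_j(u,\nu)=\exp\bar F_j$. These factors are free of $w$. Since the $F_j$ are uniformly bounded,

$$
|\tilde\lambda-A\lambda|\le C|F_0^\circ|,\qquad|\tilde\rho_j-\beta_j\rho_j|\le C|F_j^\circ|.
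$$

It follows that

$$
\Big\|(A-1)\lambda^\circ+\sum_j(\beta_j-1)\rho_j^\circ\Big\|_m\le e^{C(m+1)}\eta.
$$

Applying (C2) at each $(u,\nu)$ gives $\|A-1\|_m+\sum_j\|\beta_j-1\|_m\le e^{C(m+1)}\eta$. Consequently,

$$
\|\tilde\lambda-\lambda\|_{L^2(0,b)}\le C\eta,\qquad\|\tilde\rho_j-\rho_j\|_m^2\le e^{C(m+1)}\min(\eta^2,1/m!). \tag{A.9}
$$

The first bound uses $m=0$. The term $1/m!$ comes from boundedness of the intensities and the measure of the set of histories.

*Step 4: the joint law.* For $\tau_0\le t<b$, the Kullback–Leibler divergence from $P_t$ to $\tilde P_t$ on $\mathcal F_{\tau_0}$ is

$$
E_{P_t}\int_0^{\tau_0}\sum_j\Big(\rho_j\log\frac{\rho_j}{\tilde\rho_j}-\rho_j+\tilde\rho_j\Big)du\le C\,E_{P_t}\int_0^{\tau_0}\sum_j(\tilde\rho_j-\rho_j)^2du.
$$

A history with $m$ events has density at most $e^{\kappa m}$. Integrate over $t$ and substitute $w=t-u$. By (A.9), the result is at most

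$$
\sum_{m\ge0}e^{C(m+1)}\min(\eta^2,1/m!)\le\eta^{2\theta}\sum_{m\ge0}\frac{e^{C(m+1)}}{(m!)^{1-\theta}}\le C_\theta\,\eta^{2\theta}
$$

for every $0<\theta<1$.

The densities of $T$ under $Q$ and $\tilde Q$ are bounded above and below, and by (A.9) they differ by at most $C\eta$ in $L^2$. Hence $d_H(Q,\tilde Q)\le C\eta^\theta$. Also $\sup_{t\le b}|S-\tilde S|\le C\eta$.

Finally, event counts are stochastically dominated by a fixed Poisson variable. The Cauchy–Schwarz inequality gives

$$
\|r-\tilde r\|_1\le\int|\nu|\,d|Q-\tilde Q|\le C\,d_H(Q,\tilde Q). \tag{A.10}
$$

Taking $\theta=\gamma(\sigma+1)/\sigma$ proves the lemma. ∎

To finish the proof of the theorem, we use a likelihood argument over finite sets in the manner of Barron and Cover (1991). Conditioning on $(\Delta,U,\nu)$ and the unordered pair of entry times gives

$$
E\{(\tilde\pi/\pi)^{\Delta/2}\}=1-h^2\le e^{-h^2}.
$$

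The divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. Since $ge^{\ell_P}\le C\bar\rho^{\,|\nu|}$, the same conditioning gives

$$
E\{\Delta\log(\pi/\tilde\pi)\}\le\tfrac18E\{\Delta(\psi_P-\psi_{\tilde P})^2\}\le C\varrho^2(P,\tilde P). \tag{A.11}
$$

The $N$ pairs are independent, so

$$
E\sum_{\tilde P\in\mathcal N_\varepsilon}\exp\Big\{\tfrac12\sum_{i=1}^N\Delta_i\log\frac{\pi_{\tilde P,i}}{\pi_{P,i}}+Nh^2(P,\tilde P)\Big\}\le|\mathcal N_\varepsilon|.
$$

Keep only the term $\tilde P=\hat P$ and apply Jensen's inequality. The likelihood at $\hat P$ is at least that at a net point within $\varepsilon$ of $P$. By (A.11),

$$
N\,Eh^2(P,\hat P)\le\log|\mathcal N_\varepsilon|+CN\varepsilon^2.
$$

Lemma A.1 and the inequality $Eh^\gamma\le(Eh^2)^{\gamma/2}$ complete the proof. ∎

### A.4. Proof of Theorem 3.4

*Upper bound.* By Cauchy's estimates, $\mathcal A_\sigma$ satisfies (C1) with a larger constant, and $\mathcal A_\infty$ does so for every finite order. It remains to bound the size of the net.

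Let $x=\log(1/\varepsilon)$ and $m_*=\lceil3x/\log x\rceil$, with $\varepsilon$ small. Suppose that, for two laws in the class, the following functions agree within $\varepsilon$ in supremum norm:

- the log hazards $\alpha$;
- the functions $\xi_j$ on histories with at most $m_*$ events;
- the primitives $u\mapsto\int_0^ua_j(s)\,ds$.

The terms $\log a_{j_l}(s_l)$ in $\ell_P$ are free of $w$, so they do not contribute to $\varrho$. In the integral term, write

$$
a_je^{\xi_j}-\tilde a_je^{\tilde\xi_j}=(a_j-\tilde a_j)e^{\xi_j}+\tilde a_j(e^{\xi_j}-e^{\tilde\xi_j}),
$$

and integrate the first summand by parts between successive events. This shows that $\operatorname{osc}_w(\ell_{\tilde P}-\ell_P)\le C(m+1)\varepsilon$ for $m\le m_*$. For larger $m$, the oscillation is at most $C(m+1)$. Since $\log m_*!\sim3x$,

$$
\varrho^2(P,\tilde P)\le C\varepsilon^2+\sum_{m>m_*}C^m/m!\le C\varepsilon^2.
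$$

For finite $\sigma$, the primitives lie in a ball of $C^{\sigma+1}[0,L]$. Its log covering number in supremum norm is $O(\varepsilon^{-1/(\sigma+1)})$ [van der Vaart and Wellner (1996), Theorem 2.7.1].

There are at most $1+(m_*+1)d^{m_*+1}=e^{o(x)}$ analytic functions to approximate, each in $p\le m_*+2$ variables. The set $\mathcal O$ contains a Bernstein ellipse for $[0,b+L]$ with some parameter $R>1$. Cauchy's formula bounds the tensor Chebyshev coefficient with multi-index $i$ by $2^p\kappa R^{-|i|}$. The terms of total degree greater than $K$ therefore sum to at most

$$
2^p\kappa R^{-K/2}(1-R^{-1/2})^{-p},
$$

which is below $\varepsilon/4$ for some $K=O(x)$. The number of remaining coefficients is at most

$$
\binom{K+m_*+2}{m_*+2}=\exp\{O(x\log\log x/\log x)\}=e^{o(x)}.
$$

Rounding each coefficient to one of $e^{O(x)}$ values adds a total error of at most $\varepsilon/4$. The analytic functions thus contribute $\varepsilon^{-o(1)}$ to the log covering number.

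Choose one law from each nonempty cell of the resulting cover, and rescale $\varepsilon$ by a constant. Then $\log|\mathcal N_\varepsilon|=O(\varepsilon^{-1/(\sigma+1)})$ for finite $\sigma$, and $\log|\mathcal N_\varepsilon|=\varepsilon^{-o(1)}$ for $\sigma=\infty$. Theorem 3.3 gives the upper bound, with $\gamma$ close to $\sigma/(\sigma+1)$ in the first case and close to one in the second.

*Lower bounds.* Let $\sigma$ be finite and $K=\lceil n^{1/(2\sigma+3)}\rceil$. Choose a nonzero smooth function $\chi$, compactly supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. For $\omega\in\{0,1\}^K$, put

$$
a_\omega(u)=1+\tfrac12K^{-\sigma}\sum_{l=1}^K\omega_l\,\chi(Ku/\tau_0-l+1).
$$

Take $H$ uniform and $\lambda(t)=e^{(d+1)t}$. Given $T=t$, let the event types be independent Poisson processes, with $\rho_1=a_\omega(u)e^t$ and $\rho_j=e^{jt}$ for $j\ge2$. Set

$$
g_\omega(u,\nu)=2^{-|\nu|-1}\prod_{(s,1)\in\nu}a_\omega(s)^{-1}.
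$$

We have $1/2\le a_\omega\le3/2$, so $\tfrac12 3^{-|\nu|}\le g_\omega\le\tfrac12$. The functions $1,e^w,\dots,e^{(d+1)w}$ are linearly independent. Hence, for large $\kappa$, all these laws belong to $\mathcal A_\sigma$ and (C3) holds.

Let every subject with $\Delta=0$ leave at recruitment. This is allowed by (2.1), and it makes the full follow-up data equivalent to the minimal data.

The factors $a_\omega(s)$ cancel in (3.1). Relative to $\omega=0$, the density of recorded failures is multiplied only by

$$
\exp\Big\{-e^{w+u}\int_0^u(a_\omega(s)-1)\,ds\Big\}.
$$

Suppose that $\omega$ and $\omega'$ differ in one coordinate. Since $\int\chi=0$, their recorded densities agree unless $u$ lies in the corresponding cell of length $\tau_0/K$. That cell has probability $O(K^{-1})$, and the density ratio on it is $1+O(K^{-\sigma-1})$. Given $W$, the probability of $\Delta=0$ is at least $1/2$ and changes by $O(K^{-\sigma-2})$. The chi-squared divergence for one subject is therefore $O(K^{-2\sigma-3})=O(1/n)$.

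It follows that, with $n$ subjects, the sum of the error probabilities of any test between neighboring vertices is bounded away from zero. On the other hand,

$$
r_1(u)=a_\omega(u)\,E(e^T\mid\tau_0\le T<b),
$$

so neighboring rate functions differ by $cK^{-\sigma-1}$ in $L^1$ on their cell. Summing the testing bounds over the $K$ cells, as in Assouad's lemma [Tsybakov (2009), Chapter 2], gives a risk of at least $cK^{-\sigma}$ for $r$.

Neighboring means differ by $cK^{-\sigma-1}$ in supremum norm, which gives the bound for $\mu$. The bound for $Q$ follows from (A.10), after replacing any estimator of $Q$ by a nearest member of the finite family.

For $\sigma=\infty$, keep $H$, $\lambda$ and $\rho_2,\dots,\rho_d$ as above, and take $g\equiv1/2$ with dropout at recruitment. Compare $\rho_1=e^t$ with $\rho_1=\exp(t+n^{-1/2})$. The Kullback–Leibler divergence for one subject is $O(1/n)$, and the rate functions differ by $cn^{-1/2}$. The same testing argument applies. ∎

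### A.5. Proof of Corollary 4.1

By Lemma A.1 and the condition on $\mathcal L$, we have $h(P_{\theta_0},P_\theta)>0$ for $\theta\ne\theta_0$. Thus $\theta_0$ uniquely maximizes the expected conditional log likelihood.

Suppose that $z^{\mathsf T}\mathcal Iz=0$ for a unit vector $z$. Then $z^{\mathsf T}\dot\psi=0$ almost surely on $\{\Delta=1\}$. Along $\theta=\theta_0+sz$, Taylor's theorem gives $|\psi_\theta-\psi_{\theta_0}|\le C(|\nu|+1)s^2$, and hence $h\le Cs^2$. Lemma A.1 with $\sigma=2$ and $\gamma=3/5$ yields $c|s|\le C|s|^{6/5}$, which is impossible for small $s\ne0$. Therefore $\mathcal I$ is nonsingular.

The first two derivatives of $\Delta\log\pi_{P_\theta}$ in $\theta$ are continuous and bounded by $C(|\nu|+1)^2$, which has moments of all orders. The uniform law of large numbers gives consistency. At $\theta_0$, the score has mean zero and covariance $\mathcal I$, and the expected Hessian is $-\mathcal I$. A Taylor expansion of the score equation and the central limit theorem complete the proof. ∎
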